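# Optimal divergences for randomized smoothing and the limits of their guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing can certify a classifier by bounding a divergence between its smoothed outputs at two inputs. Hayes compared six divergences for this purpose and concluded in favor of the Rényi divergence. We optimize over all $f$-divergences, for Gaussian smoothing with $k$ classes, and score each by the fraction of the optimal radius that it certifies on every input. The six standard choices achieve $O(\sqrt{\log k/k})$, even when used together. For all sufficiently large $k$ we determine the best possible fraction exactly. It is asymptotic to $\sqrt{e\log\log k/(\pi\log k)}$, and it is attained by a higher-order version of the Jeffreys divergence. We then allow several divergences to be used jointly, and show that $\Theta(\log\log k)$ of them are necessary and sufficient to certify any fixed fraction $\rho\in(0,1)$ of the optimal radius.

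## 1. Introduction

A small perturbation of an input can change the decision of a classifier. Randomized smoothing defends against this by predicting, at an input $\mathbf x$, the class that a base classifier most often assigns to $\mathbf x+\mathcal N(0,\sigma^2I)$. If the vote is not tied, the prediction is constant on an $\ell_2$ ball around $\mathbf x$. A certificate is a lower bound on the radius of this ball.

Li et al. [3] obtain a certificate in two steps. First, the Rényi divergence between the class probabilities at $\mathbf x$ and $\mathbf x'$ is at most the divergence between the two Gaussians. Second, this divergence must be large if the prediction changes. Hayes [1] carried out the same steps for the KL, Hellinger, chi-squared, Bhattacharyya and total variation divergences, and compared the resulting radii for two classes.

In this work we ask how much can be gained by a better choice of divergence. The benchmark is the optimal radius of Cohen et al. [4], and the answer is governed by the number of classes. We construct a divergence whose loss against this benchmark is less than logarithmic in the number of classes, whereas the standard ones lose a polynomial factor. We prove that, when there are sufficiently many classes, no $f$-divergence does better. We then find, up to a constant factor, how many divergences are needed to make the loss independent of the number of classes.

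## 2. Certificates from divergences

In this section we review earlier work, define the quantity to be optimized, and state our results. Longer proofs are in the appendices.

### 2.1. Background on divergence certificates

Lecuyer et al. [2] derived smoothing certificates from differential privacy. Li et al. [3] improved them, and Cohen et al. [4] used the Neyman–Pearson lemma to find the optimal radius for Gaussian noise. Divergences remain useful because they can be bounded for composite mechanisms where a Neyman–Pearson analysis is hard. Rose and Oprea [6] give a recent example.

Closest to this work are Hayes [1] and Dvijotham et al. [5]. The latter impose several $f$-divergence constraints at once, and we use their notion of a joint certificate. They show that hockey-stick divergences give optimal certificates when the thresholds are tuned to the class probabilities of the input. Here, as in the comparison of [1], the divergences are fixed before the input is seen.

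In differential privacy, Balle et al. [7] and Riess et al. [8] study the hypothesis testing guarantees implied by Rényi bounds. Chen et al. [9] show that the Gaussian Rényi bounds of all orders, in both directions, recover the Gaussian privacy parameter within a factor of 2. They also note that a single order does not imply any finite parameter. These conversions start from given divergences. Our limitations hold for every choice of $f$-divergences, and we know of no earlier quantitative bound of this kind.

### 2.2. Certification via a family of divergences

All radii scale with $\sigma$, so we set $\sigma=1$. Let $Z$ be a standard Gaussian with density $\varphi$ and distribution function $\Phi$. Write $\bar\Phi=1-\Phi$ and $\|Z\|_a=(\mathbb E|Z|^a)^{1/a}$.

Let $\mathcal P_k$ be the set of probability vectors $P$ with $p_1>p_2\ge\dots\ge p_k>0$. These are the class probabilities at $\mathbf x$. We call a probability vector $Q$ *adversarial* if $q_i\ge q_1$ for some $i\geq2$. Cohen et al. [4] show that the largest radius valid for all base classifiers with class probabilities $P$ is
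$$R(P)=\tfrac12\big(\Phi^{-1}(p_1)-\Phi^{-1}(p_2)\big).$$

A *generator* is a convex function $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, extended to $0$ by its limit. It defines the divergence $d_f(Q,P)=\sum_ip_if(q_i/p_i)$. Adding a multiple of $u-1$ to $f(u)$ does not change $d_f$, so we assume $f\ge0$. The divergence between two Gaussians whose means are at distance $r$ is
$$G_f(r)=\mathbb E f(L_r),\qquad L_r=e^{rZ-r^2/2}.$$
By the data processing inequality, $G_f$ is nondecreasing, and the class probabilities $Q$ at any point within distance $r$ of $\mathbf x$ satisfy $d_f(Q,P)\le G_f(r)$.

A family $\mathcal F$ of generators *certifies* $r$ at $P$ if every adversarial $Q$ satisfies $d_f(Q,P)>G_f(r)$ for some $f\in\mathcal F$. Let $\epsilon_{\mathcal F}(P)$ be the supremum of the certified radii, or $0$ if there are none. Then $\epsilon_{\mathcal F}(P)\le R(P)$. For one divergence this is the method of [1, 3]. It includes the Rényi and Bhattacharyya divergences, which are increasing functions of $f$-divergences.

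**Problem statement.** The *efficiency* of $\mathcal F$ is $\inf_{P\in\mathcal P_k}\epsilon_{\mathcal F}(P)/R(P)$. Find $\rho_m(k)$, the supremum of the efficiency over all families of $m$ generators. The generators may depend on $k$ and need not be smooth.

Our results involve the Gaussian hazard rate $\lambda(t)=\varphi(t)/\bar\Phi(t)$. Put $\lambda_0=\lambda(0)=\sqrt{2/\pi}$ and $t_k=\bar\Phi^{-1}(1/k)$. The function $\lambda$ is increasing, and $\lambda(t_k)\sim t_k\sim\sqrt{2\log k}$.

### 2.3. Certification guarantees for common divergences

The divergences compared in [1] have low efficiency for an elementary reason.

**Proposition 1.** *Consider the family consisting of the Rényi divergences $d_\alpha(Q,P)$ of all orders $\alpha>1$, together with the KL, Hellinger, chi-squared, Bhattacharyya and total variation divergences. Its efficiency is $O(\sqrt{\log k/k})$.*

*Proof.* Let $p_1=2/k$ and $p_2=1/k$, let the other entries of $P$ be equal, and let $Q$ be uniform. The ratios $q_i/p_i$ are $1/2$, $1$ and $1+1/(k-3)$. Hence $d_\alpha(Q,P)\le1/(k-3)$ for every $\alpha$, and the other five divergences are $O(1/k)$. For $r\le1$ all the Gaussian values are at least $cr^2$, with an absolute constant $c>0$. The certified radius is therefore $O(k^{-1/2})$. On the other hand, $R(P)\ge\log2/(2\lambda(t_k))$, because $(\log\bar\Phi)'=-\lambda$. ∎

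### 2.4. Certification guarantees for the best single divergence

For $a>1$ and $Y\sim\mathrm{Beta}(a/2,a/2)$, define
$$f_a(u)=|\log u|^a\;\mathbb E\,u^Y,\qquad J_a(Q,P)=\sum_ip_if_a(q_i/p_i).$$
For $a=2$ this is the Jeffreys divergence, with generator $(u-1)\log u$. The Beta distribution is chosen so that the Gaussian value is exactly a power of $r$.

**Proposition 2.** *The function $f_a$ is a generator, and $G_{f_a}(r)=(r\|Z\|_a)^a$. For $P\in\mathcal P_k$ and adversarial $Q$,*
$$J_a(Q,P)^{1/a}\ge\frac a2\Big((2p_1)^{1/a}-(2p_2)^{1/a}\Big).\tag{1}$$
*If $a\ge2$ and $x=-\log(2(1-p_1))$ is positive, then also*
$$J_a(Q,P)^{1/a}\ge\frac{\min(x,\sqrt{ax})}{\sqrt{2e}}.\tag{2}$$
*Consequently, either right-hand side divided by $\|Z\|_a$ is a lower bound on $\epsilon_{\{f_a\}}(P)$.*

*Proof.* See Appendix A. ∎

Small orders $a$ suit inputs whose two leading classes have probability near $1/2$. Large orders suit inputs where these probabilities are near $1/k$. The two cases balance at
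$$a_k=\frac{\log(k/2)}{\log(\lambda(t_k)/\lambda_0)}\sim\frac{2\log k}{\log\log k}.$$
For $k\ge3$ we have $a_k>1$, since $\lambda_0<\lambda(t_k)=k\varphi(t_k)<k\lambda_0/2$.

**Theorem 1.** *For every $k\ge5$,*
$$\rho_1(k)\le\frac{\sqrt{2/\pi}}{\|Z\|_{a_k}}.$$
*For all sufficiently large $k$ equality holds, and $J_{a_k}$ attains it. In particular, since $\|Z\|_a\sim\sqrt{a/e}$,*
$$\rho_1(k)\sim\sqrt{\frac{e\log\log k}{\pi\log k}}.$$

*Proof.* See Appendix B. ∎

### 2.5. Certification guarantees beyond a single divergence

Further divergences reduce the loss, but no fixed number of them keeps it bounded.

**Theorem 2.** *For all $m\ge1$ and $k\ge2$,*
$$\tfrac1{24}(\log2k)^{-1/(2m)}\le\rho_m(k)\le9(\log k)^{-1/(4m+2)}.$$
*If efficiency is measured only on inputs with $R(P)\ge1$, it is still at most $9(\log k)^{-1/(24m)}$ for every family of $m$ generators.*

*Proof.* See Appendix C. ∎

**Theorem 3.** *Fix $\rho\in(0,1)$. As $k\to\infty$, the smallest family with efficiency at least $\rho$ has $\Theta(\log\log k)$ members. The implied constants depend only on $\rho$.*

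*Proof.* Theorem 2 forces $4m+2\ge\log\log k/\log(9/\rho)$. Appendix D gives the construction. ∎

## 3. Discussion

### 3.1. Which inputs cause the loss?

The dependence on $k$ comes from inputs whose top probability is small. It disappears if one abstains when $p_1\le1/2$ and replaces $p_2$ by $1-p_1$, in both the certificate and the benchmark. That common simplification gives up certificates that matter at high noise levels [10].

The bound in Theorem 1 uses inputs close to a tie, where the radius is small. The last statement of Theorem 2 shows that an unbounded loss also occurs on inputs whose optimal radius is at least $\sigma$.

### 3.2. How tight are the bounds?

For $k=10$ and $k=1000$, the label counts of CIFAR-10 and ImageNet, $a_k$ is about $2.04$ and $4.32$. By Theorem 1, no single $f$-divergence has efficiency above $0.80$ and $0.59$ respectively.

We prove attainment on all of $\mathcal P_k$ only for large $k$. On the inputs with $1/k\le p_2<p_1\le1/2$, the formula is exact for every $k\ge5$. Indeed, the upper bound uses only these inputs, and Case 1 of Appendix B.2 needs no asymptotics.

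The constants in Theorem 2 are not optimized, and its upper bound is informative only for very large $k$. The exact exponent of $\log k$ for each $m\ge2$ remains open.

## 4. Conclusion

A better choice of divergence reduces the worst-case loss of a smoothing certificate from order at least $\sqrt{k/\log k}$ to order $\sqrt{\log k/\log\log k}$. For large $k$ the divergence $J_{a_k}$ is exactly optimal among $f$-divergences. A loss independent of $k$ requires order $\log\log k$ divergences, and that many suffice to reach any fixed fraction below one of the optimal radius.

## References

[1] J. Hayes. Extensions and limitations of randomized smoothing for robustness guarantees. arXiv:2006.04208, 2020.

[2] M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu and S. Jana. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.

[3] B. Li, C. Chen, W. Wang and L. Carin. Certified adversarial robustness with additive noise. *NeurIPS*, 2019.

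[4] J. Cohen, E. Rosenfeld and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

[5] K. Dvijotham, J. Hayes, B. Balle et al. A framework for robustness certification of smoothed classifiers using f-divergences. *ICLR*, 2020.

[6] E. Rose and A. Oprea. A certified robustness framework for backdoor poisoning attacks using f-divergences. arXiv:2610.34934, 2026.

[7] B. Balle, G. Barthe, M. Gaboardi, J. Hsu and T. Sato. Hypothesis testing interpretations and Rényi differential privacy. *AISTATS*, 2020.

[8] A. Riess, J. F. Gomez, F. du Pin Calmon, J. A. Schnabel and G. Kaissis. Optimal conversion from Rényi differential privacy to f-differential privacy. arXiv:2602.04562, 2026.

[9] Y.-W. Chen, A. Pandey and J. Awan. Optimal conversion from zero-concentrated to Gaussian differential privacy. arXiv:2611.01218, 2026.

[10] B. Delattre, P. Caillon, Q. Barthélemy, E. Fagnou and A. Allauzen. Bridging the theoretical gap in randomized smoothing. arXiv:2504.02412, 2025.

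[11] M. R. Sampford. Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24, 1953.

[12] K. Matusita. On the notion of affinity of several distributions and some of its applications. *Ann. Inst. Statist. Math.* 19, 1967.

[13] D. Drasin and D. F. Shea. Pólya peaks and the oscillation of positive functions. *Proc. Amer. Math. Soc.* 34, 1972.

## Appendix A. Lower bounds for the divergence $J_a$

### A.1. Preliminaries

We use the following standard facts. On $\mathbb R$ we have $\lambda'=\lambda(\lambda-t)$, $0<\lambda'<1$ and $\lambda''>0$ [11]. In particular $\lambda(t)>t$, so $\bar\Phi(t)e^{t^2/2}$ is decreasing. Also $\lambda(t)<t+1/t$ for $t>0$, and $\|Z\|_a\le\sqrt a$ for $a\ge2$.

For $P\in\mathcal P_k$ write $p_i=\bar\Phi(s_i)$, so that $R=R(P)=(s_2-s_1)/2$. The inequalities $p_1>1/k$ and $(1-p_1)/(k-1)\le p_2\le1-p_1$ give
$$s_1<t_k,\qquad|s_1|\le s_2\le(-s_1)_++\sqrt{2\log k}.\tag{3}$$
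The last bound uses $\bar\Phi(z+s)\le\bar\Phi(z)e^{-s^2/2}$ for $z,s\ge0$.

Define $w_a(t)=\lambda(t)(2\bar\Phi(t))^{1/a}$. This is the derivative of $-a(2\bar\Phi(t))^{1/a}$, so the right-hand side of (1) equals
$$\frac12\int_{s_1}^{s_2}w_a(t)\,dt.\tag{4}$$

### A.2. Proof of Proposition 2

Let $N(y)=\mathbb Ee^{y(2Y-1)}=\sum_{n\ge0}b_ny^{2n}$. Since $(2Y-1)^2\sim\mathrm{Beta}(1/2,a/2)$, we have $b_0=1$ and $b_{n+1}=b_n/((2n+2)(2n+a+1))$. Therefore $f_a(e^x)=e^{x/2}\psi(x)$, where
$$\psi(x)=|x|^aN(x/2)=\sum_{n\ge0}c_n|x|^{a+2n},\qquad c_0=1,\quad c_{n+1}=\frac{c_n}{8(n+1)(a+2n+1)}.$$

*Convexity.* The function $f_a$ is $C^1$, and $f_a''(e^x)=e^{-3x/2}(\psi''(x)-\psi(x)/4)$ for $x\ne0$. This is nonnegative because $(a+2n+2)(a+2n+1)c_{n+1}\ge c_n/4$.

*The Gaussian value.* Shifting $Z$ by $r/2$ gives $G_{f_a}(r)=e^{-r^2/8}\,\mathbb E\psi(rZ)$. The identity $\mathbb E|Z|^{s+2}=(s+1)\mathbb E|Z|^s$ gives $c_n\mathbb E|Z|^{a+2n}=\mathbb E|Z|^a/(8^nn!)$. Summing over $n$ gives $G_{f_a}(r)=r^a\mathbb E|Z|^a$.

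*The bound (1).* We first show that $J_a$ dominates a multiple of Matusita's divergence of order $a$ [12]:
$$f_a(u)\ge a^a|u^{1/a}-1|^a.\tag{5}$$
Substituting $u=e^{2y}$ and using evenness, (5) says that $N(y)\ge S(y)$ for $y>0$, where $S(y)=\big(\sinh(y/a)/(y/a)\big)^a$.

The recursion for $b_n$ gives $N''+aN'/y=N$. The function $\chi(s)=\coth s-1/s$ is positive and increasing for $s>0$, and satisfies $\chi'+\chi^2+2\chi/s=1$. With $s=y/a$ we have $S'/S=\chi(s)$, so
$$\frac{S''+aS'/y}{S}=\frac{\chi'}a+\chi^2+\frac\chi s\le1.$$
It follows that $\big(y^a(N'S-NS')\big)'\ge0$. Thus $N/S$ is nondecreasing from its value $1$ at $0$, which proves (5).

Now let $q_i\ge q_1$ with $i\ge2$. Since $p_i\le p_2$,
$$|p_1^{1/a}-q_1^{1/a}|+|q_i^{1/a}-p_i^{1/a}|\ge\Delta:=p_1^{1/a}-p_2^{1/a}.$$
By (5) and convexity of the $a$-th power, $J_a(Q,P)\ge2a^a(\Delta/2)^a$. This is (1).

*The bound (2).* An adversarial $Q$ has $q_1\le1/2$. Merging the classes $2,\dots,k$ gives
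$$J_a(Q,P)\ge(1-p_1)f_a(e^x)=\tfrac12x^a\,\mathbb Ee^{-xY}.$$
For $x\le a$, Jensen's inequality gives $\mathbb Ee^{-xY}\ge e^{-a/2}$. Next, $x^{a/2}\mathbb Ee^{-xY}$ is a constant multiple of $\int_0^xy^{a/2-1}(1-y/x)^{a/2-1}e^{-y}dy$, which increases with $x$ when $a\ge2$. Comparing with $x=a$ gives $x^a\mathbb Ee^{-xY}\ge(ax/e)^{a/2}$ for $x\ge a$. Taking $a$-th roots proves (2). ∎

## Appendix B. Proof of Theorem 1

### B.1. The upper bound

We test the generator on near ties and average over the size of the gap. This makes an arbitrary generator behave like a power function, in the spirit of Pólya peaks [13].

Suppose $\{f\}$ has efficiency greater than $\rho'$, where $\rho'>\rho>0$. The function $g(\delta)=f(1+\delta)+f(1-\delta)$ is convex and nondecreasing on $[0,1)$, and $g(0)=0$.

Fix $t\in(0,t_k)$ and let $p=\bar\Phi(t)$. For small $\delta$, let $p_1,p_2=p(1\pm\frac{\delta}{1+\delta})$ and let the other entries be equal. Then $P\in\mathcal P_k$, and $R(P)=(1+o(1))\delta/\lambda(t)$ as $\delta\to0$. Replacing $p_1$ and $p_2$ by $p$ gives an adversarial $Q$ with
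$$d_f(Q,P)\le p(1+\delta)g(\delta).$$

The radius $r=\rho'R(P)$ is certified. Put $W=\rho|Z|/\lambda(t)$ and $E_M=\{1/M\le|Z|\le M\}$. Uniformly on $E_M$ we have $L_r-1=(1+o(1))rZ$. So for small $\delta$, on this event, $L_r-1$ has the sign of $Z$ and absolute value at least $\delta W$. By the symmetry of $Z$,
$$\mathbb E[g(\delta W);E_M]\le2G_f(r)<2p(1+\delta)g(\delta)\qquad\text{for all }\delta<\delta_0(t,M).\tag{6}$$

In particular $g(\delta)>0$ for $\delta>0$. Applying (6) with one fixed $t$ and a large $M$ gives $g(e\delta)\le Cg(\delta)$ for small $\delta$. Hence $h(u)=\log g(e^u)$ has bounded increments over unit intervals near $-\infty$. Choose $U_n\to\infty$ such that $-h(-U_n)/U_n$ converges to a finite limit $a$. Since $g(\delta)=O(\delta)$, we have $a\ge1$. We fix this sequence for all $t$ and $M$.

For fixed $s$ and fixed, sufficiently negative $u_1$,
$$\frac1{u_1+U_n}\int_{-U_n}^{u_1}\big(h(u+s)-h(u)\big)du=\frac{-s\,h(-U_n)+O(1)}{u_1+U_n}\longrightarrow as.$$
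Divide (6) by $g(\delta)$, put $\delta=e^u$, and average over $u\in[-U_n,u_1]$. Jensen's inequality for the exponential and Fatou's lemma, with $s=\log W$, give $\mathbb E[W^a;E_M]\le2p$. Letting $M\to\infty$, we obtain
$$\rho\le w_a(t)/\|Z\|_a.\tag{7}$$
This holds with the same $a$ for every $t\in(0,t_k)$, and by continuity at both endpoints.

If $a\ge a_k$, taking $t=0$ gives $\rho\le\lambda_0/\|Z\|_{a_k}$.

If $a<a_k$, take $t=t_k$. By definition $w_{a_k}(t_k)=\lambda_0$, so it suffices to show that $(2/k)^{1/b}/\|Z\|_b$ is nondecreasing for $b\in[1,a_k]$. With $\mu(b)=\log\mathbb E|Z|^b$, this is the condition $b\mu'(b)-\mu(b)\le\log(k/2)$. The formula $\mathbb E|Z|^b=2^{b/2}\Gamma(\frac{b+1}2)/\sqrt\pi$ gives
$$\mu''(b)=\sum_{n\ge0}(b+2n+1)^{-2}\le\frac1{2b}.$$
Hence $b\mu'(b)-\mu(b)=\int_0^bs\mu''(s)\,ds\le a_k/2$. Finally $a_k/2\le\log(k/2)$, because $\lambda(t_k)/\lambda_0\ge\lambda(t_5)/\lambda_0>1.7>\sqrt e$. ∎

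### B.2. Attainment

Let $a=a_k$. As $k\to\infty$ we have $t_k=o(a)$ and $a=o(t_k^2)$. All estimates below are uniform in $P$.

By Proposition 2, we must show that $J_a(Q,P)^{1/a}\ge\lambda_0R$ for every adversarial $Q$. Put $I(s,s')=\int_s^{s'}(w_a-\lambda_0)$. By (1) and (4), it is enough that $I(s_1,s_2)\ge0$.

The derivative $(\log w_a)'=(1-1/a)\lambda(t)-t$ is decreasing, and $w_a(0)=w_a(t_k)=\lambda_0$. Therefore
$$w_a\ge\lambda_0\quad\text{on }[0,t_k].\tag{8}$$

**Case 1: $s_1\ge0$ and $s_2\le t_k$.** The claim is immediate from (8).

**Case 2: $s_1\ge0$ and $s_2>t_k$.** Let $y_i=kp_i$, so that $y_2<1<y_1$. Let $K(y)=I(\bar\Phi^{-1}(y/k),t_k)$. Then $I(s_1,s_2)=K(y_1)-K(y_2)$, and a change of variables gives
$$K(y)=\Big(\frac2k\Big)^{1/a}\int_1^y\Big(v^{1/a}-\frac{\lambda(t_k)}{\lambda(\bar\Phi^{-1}(v/k))}\Big)\frac{dv}v.$$
The derivative of $\log\lambda$ with respect to $\log\bar\Phi$ is $-(\lambda-t)/\lambda=O(t^{-2})$. For $v\in[1/2,4]$, the ratio of hazard rates is therefore $1+O(|\log v|/t_k^2)$. Since $a=o(t_k^2)$,
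$$K(y)=(1+o(1))\Big(\frac2k\Big)^{1/a}\frac{(\log y)^2}{2a}\qquad\text{uniformly for }y\in[1/2,4].$$

Put $y=\min(y_1,4)$. By (8), $K(y_1)\ge K(y)$. We claim that $y_2\ge y^{-1/2}$. If $y=4$, this follows from $p_2\ge(1-p_1)/k\ge1/(2k)$. Otherwise
$$y_2\ge1-\frac{y-1}{k-1}\ge1-\frac{y-1}6\ge y^{-1/2},$$
by convexity of $y^{-1/2}$ on $[1,4]$. Hence $K(y_2)\le(1/4+o(1))K(y)\le K(y_1)$.

**Case 3: $s_1=-z<0$ and $s_2\le t_k$.** By (3) and (8), $z\le t_k$ and $I(s_1,s_2)\ge I(-z,z)$.

As $a\to\infty$, $w_a$ converges to $\lambda$ in $C^2[-6,6]$, so it is eventually convex there. Since $w_a(0)=\lambda_0$, this gives $I(-z,z)\ge0$ for $z\le6$.

For $6\le z\le t_k$ and $k$ large we have $\min(a,z^2/2)\ge3z$. Thus
$$\int_{-z}^zw_a\ge a\big(1-e^{-z^2/(2a)}\big)\ge(1-1/e)\min(a,z^2/2)>2\lambda_0z.$$

**Case 4: $s_1=-z<0$ and $s_2>t_k$.** By (3), $R\le z+o(a)$.

If $z\le a/2$, the right-hand side of (1) is at least $\frac a2(1-(2/k)^{1/a})$. This is $(1-o(1))\frac a2$, since $(2/k)^{1/a}=\lambda_0/\lambda(t_k)$. It exceeds $\lambda_0R$ because $\lambda_0<1$.

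If $z>a/2$, we use (2). For large $k$ we have $R\le2z$ and $x\ge z^2/2\ge a$. So $J_a(Q,P)^{1/a}\ge z\sqrt{a/(4e)}\ge\lambda_0R$. ∎

## Appendix C. Proof of Theorem 2

### C.1. The upper bounds

Suppose that $m$ generators have efficiency greater than $\rho>0$. Put $B=8/\rho\ge8$ and $T=\sqrt{(\log k)/2}$. We show that $\log_BT\le2m+1$, and that $\log_BT\le12m$ in the restricted setting. These inequalities rearrange to the stated bounds. We may assume $T>B$.

For each generator let $g_f(x)=f(e^{-x})$, which is nondecreasing for $x\ge0$.

**Step 1: test inputs.** For $B\le t\le T$ and $0<x\le t^2$, let $p_1=\bar\Phi(t)$ and $p_2=p_1e^{-x}$, and let the other entries be equal. Since $\bar\Phi(z)\ge e^{-z^2}$ for $z\ge8$, we have $p_2\ge e^{-2t^2}\ge1/k$. So $P\in\mathcal P_k$.

From $x=\int_t^{t+2R}\lambda$ we get $R\le t/2$, and then $x\le2R(t+R+1/t)\le4Rt$. Thus $R\ge x/(4t)$, and the radius $r=\rho x/(4t)=2x/(Bt)$ is certified. Note that $r\le t/4$.

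Define an adversarial $Q$ by $q_1=q_2=p_2$ and $q_i=(1+\kappa)p_i$ for $i\ge3$. Here $\kappa=(p_1-p_2)/(1-p_1-p_2)\le2p_1x$. Since $t\ge B\ge8$,
$$\kappa/r\le Bt\,\bar\Phi(t)\le t\varphi(t)\le\tfrac t4\varphi(t/2)\le\bar\Phi(t/4).$$
By convexity, every generator satisfies
$$d_f(Q,P)\le\bar\Phi(t)g_f(x)+\bar\Phi(t/4)f(1+r).$$

We also have $\Pr(L_r\ge1+r)\ge\bar\Phi(1+r/2)\ge\bar\Phi(t/4)$, and $\Pr(L_r\le e^{-vx})\ge\bar\Phi(vx/r)$ for $v>0$. Hence
$$G_f(r)\ge\bar\Phi(vBt/2)\,g_f(vx)+\bar\Phi(t/4)f(1+r).$$
As $r$ is certified, some member $f$ of the family satisfies
$$\bar\Phi(vBt/2)\,g_f(vx)<\bar\Phi(t)\,g_f(x)\qquad\text{for all }v>0.\tag{9}$$

We say that this $f$ *covers* $(x,t)$. In that case $g_f(x)>0$. Taking $v=1/B$ and $v=B^s$ in (9) gives
$$\log\frac{g_f(x)}{g_f(x/B)}\ge\frac{t^2}4,\qquad\log\frac{g_f(B^sx)}{g_f(x)}\le\frac{(B^{s+1}t)^2}4\quad(s\ge1).\tag{10}$$
So $g_f$ must grow quickly just below $x$, while its growth above $x$ is limited.

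**Step 2: one generator covers few test inputs.** Choose $t_0\in[B,T]$. Let $x_n=t_0^2B^{-n}$ for $n\in\mathbb Z$, and let $\mathcal I=[\log_Bt_0,\log_BT]$. For a fixed $f$ define
$$\tau(n)=2\sqrt{\log\big(g_f(x_n)/g_f(x_{n+1})\big)}\in[0,\infty],$$
reading $0/0$ as $1$. Let $H(n)$ be $\log_B\tau(n)$ clipped to $\mathcal I$, and put
$$A(n)=\max_{s=0,1,2,\dots}\big(H(n-s)-s\big).$$
Then $A(n)\in\mathcal I$ and $A(n)\ge A(n-1)-1$.

Suppose $f$ covers $(x_n,B^y)$, with $n\ge0$ and $y\in\mathcal I$. By (10) and monotonicity of $g_f$, we have $H(n)\ge y$ and $H(n-s)\le y+s+1$ for all $s\ge1$. Therefore
$$A(n-1)-2\le y\le A(n).$$
The lengths of these intervals telescope. Over $n=0,\dots,N-1$ they sum to at most $2N+|\mathcal I|$. For each such $n$, the intervals of the $m$ generators together contain $\mathcal I$. Hence
$$N|\mathcal I|\le m(2N+|\mathcal I|).\tag{11}$$

**Step 3: choice of parameters.** Take $t_0=B$ and let $N\to\infty$. Then (11) gives $\log_BT-1\le2m$.

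In the restricted setting we may assume $\log_BT\ge6$. Take $t_0=T^{2/3}$, so that $|\mathcal I|=\frac13\log_BT\ge2$. Use only those $n\ge0$ with $x_n\ge4T$. The corresponding inputs have $R\ge x_n/(4t)\ge1$. The number $N$ of such $n$ is at least $\log_B(T^{1/3}/4)\ge|\mathcal I|-1\ge|\mathcal I|/2$. Then (11) gives $|\mathcal I|\le4m$, as required. ∎

### C.2. The lower bound

Let $\Lambda=\log2k$, and use the divergences $J_a$ of orders $a=2\Lambda^{j/m}$ for $j=1,\dots,m$. Given $P$, put $\ell=\log(1/p_2)>\log2$.

Suppose first that $\ell\le2\Lambda$, and choose the smallest available order $a\ge\ell$. Then $a\le\max(2,\ell)\Lambda^{1/m}\le3\ell\Lambda^{1/m}$, and $w_a\ge\lambda/e$ on $[s_1,s_2]$.

By (3) and monotonicity, the mean of $\lambda$ on $[s_1,s_2]$ is at least its mean on $[-s_2,s_2]$. By convexity and $\lambda(t)\ge t_+$, the latter is at least $\max(\lambda_0,s_2/4)\ge(s_2+2)/7$. Moreover $\lambda(t)\le t+1$ for $t\ge0$, so $\ell=\log2+\int_0^{s_2}\lambda\le(s_2+2)^2/2$. By (1) and (4),
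$$\frac{\epsilon_{\{f_a\}}(P)}{R}\ge\frac{\sqrt{2\ell}}{7e\sqrt a}\ge\frac{\Lambda^{-1/(2m)}}{24}.$$

Suppose instead that $\ell>2\Lambda$, and take $a=2\Lambda$. Since $1-p_1\le kp_2$, the quantity $x$ in (2) satisfies $x\ge\ell-\Lambda\ge\ell/2\ge a/2$. Thus $\epsilon_{\{f_a\}}(P)\ge\sqrt{x/(4e)}$, while $R\le s_2\le\sqrt{2\ell}\le2\sqrt x$. The ratio is at least $1/(4\sqrt e)>1/24$. ∎

## Appendix D. A nearly optimal family of $O(\log\log k)$ divergences

Here we complete the proof of Theorem 3. All constants depend only on $\rho$. Put $T=\sqrt{2\log k}$.

### D.1. Reduction to two outcomes

Let $s=(s_1+s_2)/2$, which lies in $[0,T]$ by (3). An adversarial $Q$ has $q_1\le\bar\Phi(s)$, or $q_i\ge\bar\Phi(s)$ for some $i\ge2$. So some event has probability at least $\bar\Phi(t)$ under one of $P,Q$ and at most $\bar\Phi(t+R)$ under the other, where $t\in\{s-R,s\}\subset[-R,T]$. Passing to the complement replaces $t$ by $-t-R$, so we may assume $-R/2\le t\le T$.

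With each generator $f$ we also include $uf(1/u)$. This swaps the arguments of $d_f$ and leaves $G_f$ unchanged. By data processing, it then suffices to find $O(\log T)$ generators such that, for every $R>0$ and $t\in[-R/2,T]$, one of them satisfies
$$D_f:=d_f\big(\mathrm{Ber}(\bar\Phi(t)),\mathrm{Ber}(\bar\Phi(t+R))\big)>G_f(\rho R).\tag{12}$$
We cover the pairs $(t,R)$ by five regions. Only the first needs a number of generators that grows with $k$. Let $\gamma=\log(1/\rho)$ and $\eta=\min(1/4,\gamma/8)$.

### D.2. Powers of the log-likelihood ratio

For $a\ge1$ consider the generator $f(u)=\max(1,u)|\log u|^a$. It has $G_f(r)=2\mathbb E(rZ+r^2/2)_+^a$.

Suppose $y=t+R/2>0$, and put $\theta=a/y$. The inequality $(Z+R/2)_+^a\le y^ae^{\theta(Z-t)}$ gives
$$G_f(\rho R)\le2(\rho Ry)^ae^{\theta^2/2-\theta t}.$$
Since $\int_t^{t+R}\lambda\ge Ry$, we also have $D_f\ge\bar\Phi(t)(Ry)^a$. So (12) holds whenever
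$$\theta^2/2-\theta t+\log(2/\bar\Phi(t))<\gamma a.\tag{13}$$

**Region 1: $t_0\le t\le T$, for a large constant $t_0$.** Let $a$ be the largest integer power of $1+\eta$ not exceeding $a_*=t\min(y,t/\eta)$. As $t^2\le a_*\le T^2/\eta$, only $O(\log T)$ orders occur.

If $y\le t/\eta$, then $|\theta-t|\le\eta t$. Otherwise $0<\theta\le t$ and $t^2=\eta a_*$. In both cases $(\theta-t)^2/2\le\eta a$. The left side of (13) is therefore at most $\eta a+O(\log t)$. Since $a\ge t^2/2$, (13) holds if $t_0$ is large enough. We fix such a $t_0$.

**Region 2: $t\le t_0$, $|t|\le\eta R$ and $R$ large.** Choose one order $a$ with $\gamma a/2>1+\log(2/\bar\Phi(t_0))$. Here $y\ge R/4$, so $|\theta t|\le4\eta a\le\gamma a/2$. Also $\theta\le4a/R\le1$ for large $R$. Thus (13) holds.

### D.3. Sums of hockey-stick divergences

For $x\ge0$ let $h_x(u)=(u-e^x)_+$, and write $D_x$ and $G_x$ for $D_{h_x}$ and $G_{h_x}$. Both lie in $[0,1]$. They satisfy
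$$D_x\ge\bar\Phi(t)-e^x\bar\Phi(t+R),\tag{14}$$
$$G_x(r)=\bar\Phi\Big(\frac xr-\frac r2\Big)-e^x\bar\Phi\Big(\frac xr+\frac r2\Big)\le\mathbb E\Big(rZ+\frac{r^2}2-x\Big)_+.\tag{15}$$
The inequality in (15) follows from $G_x(r)=\mathbb E(1-e^{x-rZ-r^2/2})_+$.

As in [5], a suitable threshold $x$ handles any one pair $(t,R)$. To handle all scales of $R$, we sum over widely spaced thresholds, with weights that make one term dominate.

**Region 3: $t\le t_0$ and $R$ small.** Put $x=\xi R$. Uniformly for bounded $\xi\ge0$, as $R\to0$, (14) and (15) give
$$\frac{D_x-G_x(\rho R)}R\ge\varphi(t)-\xi\bar\Phi(t)-\mathbb E(\rho Z-\xi)_+-o(1).$$
At $\xi=t\in[0,t_0]$ the main term equals $\mathbb E(Z-t)_+-\mathbb E(\rho Z-t)_+$, which is positive. Recall that $t\ge-R/2$. By compactness there are $c,\kappa>0$ such that, for all small $R$,
$$D_x-G_x(\rho R)\ge cR\qquad\text{whenever }x/R\in[t_++\kappa,\;t_++2\kappa].$$

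Use the generators $f=\sum_{n\ge0}x_nh_{x_n}$ with $x_n=x_0b^{-n}$. Here $b$ is a large constant and $x_0$ ranges over a finite subset of $[1,b]$. The ratio of the endpoints of the window above is bounded away from $1$. So if the subset is fine enough, one of these generators has a threshold $x$ in the window.

That term contributes at least $cxR$ to $D_f-G_f(\rho R)$. By (15), the smaller thresholds subtract at most $xR/(b-1)$. The larger ones subtract at most
$$xR\sum_{i\ge1}b^i\,\mathbb E\big(Z+\tfrac12-b^i\kappa\big)_+.$$
Both coefficients of $xR$ tend to $0$ as $b\to\infty$, so (12) holds for a large fixed $b$.

**Region 4: $t=-\beta R$ with $\eta\le\beta\le1/2$, and $R$ large.** Put $\zeta=\min(\eta,(1-\rho)/2)$, $\kappa=\zeta^2/8$ and $b=\kappa^{-2}$. Use the generators $f=\sum_{n\ge0}e^{-\kappa x_n}h_{x_n}$ with $x_n=x_0b^n$. As before, finitely many values of $x_0\in[1,b]$ ensure that one of these generators has a threshold $x$ with
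$$x/R^2\in\big[\tfrac12-\beta+\kappa,\;\tfrac12-\beta+2\kappa\big].$$

For $x_n\le x$, (14) gives
$$1-D_{x_n}\le\bar\Phi(\beta R)+e^x\bar\Phi((1-\beta)R)\le e^{-(\beta^2/2-2\kappa)R^2}.$$
The thresholds above $x$ have total weight $O(e^{-\kappa bx})=O(e^{-R^2})$. Hence
$$\sum_ne^{-\kappa x_n}(1-D_{x_n})=O\big(e^{-(\beta^2/2-2\kappa)R^2}\big).$$

For $r=\rho R$ we have $r/2-x/r\le(\beta-\zeta)R$. Also $(\beta-\zeta)^2\le\beta^2-\zeta^2$ and $x\le R^2$. Keeping only the term with threshold $x$, (15) gives
$$\sum_ne^{-\kappa x_n}\big(1-G_{x_n}(\rho R)\big)\ge e^{-\kappa R^2}\,\bar\Phi((\beta-\zeta)R)\ge e^{-(\beta^2/2-3\kappa)R^2-O(\log R)}.$$
For large $R$ the second sum exceeds the first, which is (12).

**Region 5: the remaining pairs.** These lie in a compact set $\{R_0\le R\le R_1,\ -R/2\le t\le t_0\}$, with $R_0>0$, that does not depend on $k$. At each of its points take $x=R(t+R/2)$. Then (14) and (15) give $D_x\ge G_x(R)>G_x(\rho R)$, since $G_x'(r)=\varphi(x/r-r/2)>0$. By continuity the same $h_x$ satisfies (12) on a neighborhood of the point. Finitely many such neighborhoods cover the set.

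In total we have used $O(\log T)=O(\log\log k)$ generators. ∎
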